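\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Analyzing the Proximal Primal Dual Algorithm by Projection:\\
A Short Convergence Proof for Linearly Constrained Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hong's convergence theorem for the proximal primal dual algorithm (Prox-PDA) on smooth nonconvex problems with linear equality constraints. The original proof builds a potential function from the augmented Lagrangian, tunes it so that it decreases, and then shows that it is bounded below. We instead evaluate the objective at the projection of the iterate onto the feasible set. The multipliers drop out, and a polarization identity leads to the same summed descent inequality as for unconstrained gradient descent. Feasibility, boundedness, stationarity and the $\cO(1/r)$ rate all follow from this inequality. The proof allows a smaller penalty parameter and requires the objective to be bounded below only on the feasible set. After a shift of indices, it also covers the linearized algorithm.
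\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N}\; f(x),\quad {\rm s.t.}\; Ax=b,
\end{equation}
where $f$ is smooth and need not be convex, $A\in\R^{M\times N}$ is nonzero and rank deficient, and $b\in\R^M$. Hong \cite{hong16} introduced Prox-PDA for this problem. His main result \cite[Theorem 3.1]{hong16} says that, for every penalty parameter above an explicit threshold, the method approaches stationarity at a sublinear rate. Our aim is a simpler proof of that result.

\subsection{A Motivating Example}
Suppose that $N\ge2$ agents, placed at the vertices of a connected graph, wish to minimize $\sum_i f_i(y)$ over $y\in\R$. Giving agent $i$ its own copy $x_i$ of $y$ leads to
\begin{equation}\label{eq:consensus}
\min_{x\in\R^N}\; \sum_{i=1}^N f_i(x_i),\quad {\rm s.t.}\; Ax=0,
\end{equation}
where $A$ is the signed incidence matrix. Progress on this problem is naturally measured by the objective at the average of the copies. Averaging is the orthogonal projection onto the feasible set, so the same measure makes sense for every instance of \eqref{eq:problem}.

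\subsection{Literature Review}
The proof in \cite{hong16} (see also \cite{hong17}) rests on five lemmas. They bound the dual increments, estimate the change in the augmented Lagrangian, give an energy inequality, combine these into a decreasing potential function, and bound that function from below. The last step needs its own argument, because the potential contains the indefinite term $\ip{\mu}{Ax-b}$.

Later analyses also proceed through potential functions. Xie and Wright \cite{xie} adapt Hong's construction to nonlinear constraints, with separate penalty and proximal parameters and with compact level sets. Zhang and Luo \cite{zhang} modify the algorithm and combine primal, dual and proximal terms in one potential. Ou and Lu \cite{ou} treat a broad family of distributed primal dual methods.

For consensus problems it is standard to evaluate the objective at the network average, and we borrow this idea. The closest examples are the work of Yi {\it et al.} \cite{yi}, whose Lyapunov function also contains consensus and dual errors, and that of Alghunaim and Yuan \cite{alghunaim}, who take all matrices to be polynomials in one mixing matrix and use its spectral decomposition. These results do not cover the general matrices or the parameter range of \cite{hong16}. Closing a loop of inequalities between norms of whole sequences is the small gain principle, used for distributed optimization in \cite{xu,nedic}.

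The question we address is whether the objective at the projected iterate is enough to prove Hong's theorem in full, with no dual term. We show that it is, in two lemmas. The first consists of weakened primal forms of \cite[Lemmas 3.1 and 3.3]{hong16}, each proved here in a few lines. The second replaces the descent of the augmented Lagrangian, the tuning of the potential and its lower bound. Its key step is a polarization identity, which handles an arbitrary proximal matrix without diagonalization.

\section{The Algorithm}
Fix $\beta>0$ and a matrix $B$ with $N$ columns, and write
\[
L_\beta(x,\mu)=f(x)+\ip{\mu}{Ax-b}+\frac\beta2\|Ax-b\|^2 .
\]
\begin{center}
\fbox{\begin{minipage}{5.4in}
\smallskip
\centerline{\bf Algorithm 1. Prox-PDA \cite{hong16}}
\smallskip
Start from $\mu^0=0$ and any $x^0\in\R^N$. For $r=0,1,\dots$, set
\begin{subequations}
\begin{align}
x^{r+1}&=\arg\min_{x\in\R^N}\; L_\beta(x,\mu^r)+\frac\beta2\|B(x-x^r)\|^2,\label{eq:x}\\
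\mu^{r+1}&=\mu^r+\beta(Ax^{r+1}-b).\label{eq:mu}
\end{align}
\end{subequations}
\end{minipage}}
\end{center}
A pair $(x,\mu)$ is {\it stationary} if $\nabla f(x)+A^T\mu=0$ and $Ax=b$. As in \cite{hong16}, the optimality gap is
\[
Q(x,\mu):=\|\nabla_xL_\beta(x,\mu)\|^2+\|Ax-b\|^2 .
\]

\section{The Convergence Analysis}\label{sec:analysis}

\subsection{The Assumptions}
Let $\cF:=\{x: Ax=b\}$. We assume the following.
\begin{itemize}
\item[A1.] The gradient $\nabla f$ is $L$-Lipschitz on $\R^N$, with $L>0$, and $A^TA+B^TB\succeq I$.
\item[A2.] The function $f$ is bounded below on $\cF$.
\item[A3.] The set $\cF$ is nonempty.
\end{itemize}
Let $\sigma$ be the smallest nonzero eigenvalue of $A^TA$. Our condition on the penalty parameter is
\begin{equation}\label{eq:beta}
\beta>(1+5\kappa)L,\qquad\mbox{where}\quad \kappa:=\frac{\max\{1,\|B^TB\|\}}{\sigma}.
\end{equation}
In particular $\beta>L$, so the subproblem \eqref{eq:x} is strongly convex and the iterates are well defined.

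These hypotheses follow from those of \cite[Theorem 3.1]{hong16}. That theorem assumes [A1] and [A3]. It requires $f+\frac\delta2\|A\cdot-b\|^2$ to be bounded below on $\R^N$ for some $\delta>0$, which implies [A2]. It also requires
\begin{equation}\label{eq:hong}
c\ge\max\left\{\frac\delta L,\frac{4\|B^TB\|}{\sigma}\right\},\qquad
\beta>\frac L2\left(2c+1+\sqrt{(2c+1)^2+\frac{16L^2}{\sigma}}\right).
\end{equation}
Since $A$ is rank deficient, $\ker A\neq\{0\}$, and [A1] forces $\|B^TB\|\ge1$. Hence \eqref{eq:hong} gives $\beta>(1+2c)L\ge(1+8\kappa)L$, which implies \eqref{eq:beta}. Rank deficiency is not used again in this section.

\subsection{The Analysis Steps}
Let $z^r$ be the orthogonal projection of $x^r$ onto $\cF$, and for $r\ge1$ put
\[
d^r:=x^r-x^{r-1},\qquad e^r:=Ax^r-b,\qquad E^r:=\|e^r\|^2+\|Bd^r\|^2 .
\]
By \eqref{eq:mu}, the optimality condition for \eqref{eq:x} reads
\begin{equation}\label{eq:opt}
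\nabla f(x^r)+A^T\mu^r+\beta B^TBd^r=0,\qquad r\ge1 .
\end{equation}
Subtracting two consecutive instances eliminates the multiplier, and [A1] gives
\begin{equation}\label{eq:rec}
\big\|A^Te^r+B^TB(d^r-d^{r-1})\big\|\le\frac L\beta\|d^r\|,\qquad r\ge2 .
\end{equation}
The first lemma reads two facts from \eqref{eq:rec}: the iterates are close to $\cF$, and on average the steps are nearly parallel to $\cF$.

\begin{lemma}\label{lem:near}
Suppose that [A1] and [A3] hold and $\beta>L$. Then for all $r\ge2$,
\begin{align}
\|x^r-z^r\|&\le\kappa\,\big(2\|d^r\|+\|d^{r-1}\|\big),\label{eq:near}\\
\|Ad^r\|^2&\le\frac{2L}{\beta}\|d^r\|^2+E^{r-1}-E^r .\label{eq:parallel}
\end{align}
\end{lemma}
\begin{proof}
Since $x^r-z^r\perp\ker A$, we have $\sigma\|x^r-z^r\|\le\|A^TA(x^r-z^r)\|=\|A^Te^r\|$. The triangle inequality in \eqref{eq:rec} now gives \eqref{eq:near}. Next, take the inner product of the vector in \eqref{eq:rec} with $2d^r$. As $Ad^r=e^r-e^{r-1}$,
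\begin{align*}
\frac{2L}\beta\|d^r\|^2&\ge2\ip{e^r}{e^r-e^{r-1}}+2\ip{Bd^r}{Bd^r-Bd^{r-1}}\\
&=E^r-E^{r-1}+\|Ad^r\|^2+\|B(d^r-d^{r-1})\|^2 .
\end{align*}
Dropping the last term gives \eqref{eq:parallel}.
\end{proof}

The second lemma shows that the projected iterates satisfy the summed inequality familiar from gradient descent.

\begin{lemma}\label{lem:descent}
Suppose that [A1] and [A3] hold and $\beta>L$. Then for all $R\ge2$,
\begin{equation}\label{eq:descent}
f(z^R)+\big(\beta-(1+5\kappa)L\big)\sum_{r=2}^R\|d^r\|^2\le C,
\end{equation}
where $C:=f(z^1)+(\frac14+\kappa)\beta E^1+\frac12\kappa L\|d^1\|^2$.
\end{lemma}
\begin{proof}
Fix $r\ge2$ and split $d:=d^r$ as $d=p+q$, where $p=z^r-z^{r-1}\in\ker A$ and $q\perp\ker A$. Since $Ap=0$, \eqref{eq:opt} gives $\ip{\nabla f(x^r)}{p}=-\beta\ip{Bd}{Bp}$. The Lipschitz continuity of $\nabla f$ and $\|p\|\le\|d\|$ therefore yield
\begin{align}
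f(z^r)-f(z^{r-1})&\le\ip{\nabla f(z^r)}{p}+\frac L2\|p\|^2\nonumber\\
&\le-\beta\ip{Bd}{Bp}+L\|x^r-z^r\|\,\|d\|+\frac L2\|d\|^2 .\label{eq:step}
\end{align}
Because $\sigma\|q\|^2\le\|Aq\|^2=\|Ad\|^2$, both $\|q\|^2$ and $\|Bq\|^2$ are at most $\kappa\|Ad\|^2$. Also $\|d+p\|^2=4\|d\|^2-3\|q\|^2$. By polarization and $B^TB\succeq I-A^TA$,
\begin{align}
4\ip{Bd}{Bp}&=\|B(d+p)\|^2-\|Bq\|^2\nonumber\\
&\ge\|d+p\|^2-\|Ad\|^2-\|Bq\|^2\;\ge\;4\|d\|^2-(1+4\kappa)\|Ad\|^2 .\label{eq:polar}
\end{align}
Let $S:=\sum_{r=2}^R\|d^r\|^2$. Lemma \ref{lem:near} and the inequality $2st\le s^2+t^2$ give
\[
\beta\sum_{r=2}^R\|Ad^r\|^2\le2LS+\beta E^1,\qquad
\sum_{r=2}^R\|x^r-z^r\|\,\|d^r\|\le\kappa\Big(3S+\frac12\|d^1\|^2\Big).
\]
Insert \eqref{eq:polar} into \eqref{eq:step} and sum over $r$ to obtain
\[
f(z^R)-f(z^1)\le-\beta S+\Big(\frac14+\kappa\Big)(2LS+\beta E^1)+\kappa L\Big(3S+\frac12\|d^1\|^2\Big)+\frac L2S .
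\]
This is \eqref{eq:descent}.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Suppose that [A1]--[A3] and \eqref{eq:beta} hold, as they do under the hypotheses of \cite[Theorem 3.1]{hong16}. Then the iterates of Prox-PDA have the following properties.
\begin{itemize}
\item {\bf (Eventual Feasibility).} $Ax^r\to b$, $\;\mu^{r+1}-\mu^r\to0$ and $x^{r+1}-x^r\to0$.
\item {\bf (Boundedness of Sequence).} If $\nabla f$ is bounded, then so is $\{\mu^r\}$. If $f+\frac\beta2\|A\cdot-b\|^2$ is coercive, or merely if $f$ is coercive on $\cF$, then $\{x^r\}$ is bounded.
\item {\bf (Convergence to Stationary Points).} $Q(x^{r+1},\mu^r)\to0$, and all limit points of $\{(x^r,\mu^r)\}$ are stationary.
\item {\bf (Sublinear Convergence Rate).} There is a finite $\nu>0$ with $\sum_{r\ge0}Q(x^{r+1},\mu^r)\le\nu$. Consequently, for every $\varphi>0$, the first index $T$ with $Q(x^{T+1},\mu^T)\le\varphi$ satisfies $(T-1)\varphi\le\nu$.
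\end{itemize}
\end{theorem}
\begin{proof}
Each $z^r$ is feasible, so [A2], \eqref{eq:beta} and \eqref{eq:descent} give
\begin{equation}\label{eq:summable}
\sum_r\|d^r\|^2<\infty,\qquad \sup_rf(z^r)<\infty .
\end{equation}
By \eqref{eq:near}, the sequences $x^r-z^r$ and $e^r=A(x^r-z^r)$ are also square summable. Since $\mu^r-\mu^{r-1}=\beta e^r$, the first claim follows.

If $\nabla f$ is bounded, then $A^T\mu^r$ is bounded by \eqref{eq:opt}. The vector $\mu^r=\beta\sum_{t=1}^re^t$ lies in the range of $A$, so $\sqrt\sigma\|\mu^r\|\le\|A^T\mu^r\|$ is bounded. If $f$ is coercive on $\cF$, then $z^r$ is bounded by \eqref{eq:summable}, and so is $x^r$ because $x^r-z^r\to0$. This proves the second claim.

Finally, by \eqref{eq:mu} and \eqref{eq:opt},
\[
Q(x^r,\mu^{r-1})=\|\nabla f(x^r)+A^T\mu^r\|^2+\|Ax^r-b\|^2=\beta^2\|B^TBd^r\|^2+\|e^r\|^2 .
\]
The right side is summable, which gives $\nu$ and shows that the gap tends to zero. By continuity, the middle expression vanishes at every limit point of $\{(x^r,\mu^r)\}$. The $T$ terms $Q(x^{r+1},\mu^r)$ with $0\le r<T$ all exceed $\varphi$, so in fact $T\varphi\le\nu$.
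\end{proof}

The projection also simplifies the boundedness of $\{x^r\}$. The argument in \cite{hong16} discards the term $\|\mu^{r+1}\|^2-\|\mu^r\|^2$ of the potential in a limit, which needs justification when $\{\mu^r\}$ is not known to be bounded. No such term occurs in \eqref{eq:descent}.

\section{Discussion: The Role of the Hypotheses}
The proof is complete. The remarks in this section only delimit its hypotheses.

\medskip\noindent{\bf The order of the threshold.}
For $\kappa>1$, the factor $1+5\kappa$ in \eqref{eq:beta} cannot be replaced by anything smaller than $\kappa$. Take $A={\rm diag}(\kappa^{-1/2},0)$, $B=I_2$, $b=0$, $f(x)=-\frac L2x_1^2$ and $\beta=\kappa L$. Subtracting consecutive instances of \eqref{eq:opt} gives
\[
x_1^r-(2-1/\kappa)\,x_1^{r-1}+x_1^{r-2}=0,\qquad r\ge2 .
\]
The characteristic roots are distinct and have modulus one. Hence $Ax^r\not\to b$ whenever $x_1^0\ne0$.

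\medskip\noindent{\bf Matrices of full column rank.}
If $\ker A=\{0\}$, then $\cF$ is a single point. Theorem \ref{thm:main} remains valid, but \eqref{eq:hong} by itself no longer ensures convergence. Take $A=(1,0)^T$, $B=0$, $b=0$, $f(x)=L\cos(x-\pi/4)$, $L=c=10^{-2}$, $\delta=10^{-4}$ and $\beta=4L/\pi$. Then \eqref{eq:hong} holds, while $x^r=(-1)^r\pi/4$ for all $r\ge1$.

The cause is a misprint. The threshold in \eqref{eq:hong} is derived in \cite{hong16} from
\begin{equation}\label{eq:quadratic}
\frac{\beta-L}2-\frac{2L^2}{\beta\sigma}-cL>0,
\end{equation}
whose solution has $16/\sigma$ in place of $16L^2/\sigma$. Either version implies \eqref{eq:beta} when $\ker A\ne\{0\}$. When $\ker A=\{0\}$, the corrected version is covered by Lemma \ref{lem:near} alone. Put $\epsilon=L/\beta$ and $h=\|B^TB\|$. Then \eqref{eq:quadratic} and $c\ge4h/\sigma$ give $\sigma>\epsilon(\sigma+4\epsilon+8h)$, while [A1] gives $\sigma+h\ge1$. If $\sigma\le2\epsilon$, these imply $\sigma>\epsilon(3\sigma+8h)\ge3\epsilon$, which is absurd. So $\sigma>2\epsilon$, and summing \eqref{eq:parallel} gives $(\sigma-2\epsilon)\sum_{r\ge2}\|d^r\|^2\le E^1$. As $z^r$ is constant, \eqref{eq:summable} holds, and the four claims follow as before.

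\section{Extension: Linearizing the Primal Step}
The algorithm Prox-GPDA of \cite{hong16} uses $\ip{\nabla f(x^r)}{x-x^r}$ in place of $f(x)$ in \eqref{eq:x}. Our argument involves only sums, so this change merely shifts some indices.

\begin{corollary}\label{cor:linear}
Under [A1]--[A3] and \eqref{eq:beta}, the four claims of Theorem \ref{thm:main} hold for Prox-GPDA.
\end{corollary}
\begin{proof}
Now \eqref{eq:opt} holds with $\nabla f(x^{r-1})$, so \eqref{eq:rec} holds with $\|d^{r-1}\|$ on the right. For $r\ge2$, the proof of Lemma \ref{lem:near} gives
\[
\|x^r-z^r\|\le\kappa\big(\|d^r\|+2\|d^{r-1}\|\big),\qquad
\|Ad^r\|^2\le\frac{2L}\beta\|d^r\|\,\|d^{r-1}\|+E^{r-1}-E^r .
\]
Expanding $f$ at $z^{r-1}$ instead of $z^r$ gives \eqref{eq:step} with $\|x^{r-1}-z^{r-1}\|$ in place of $\|x^r-z^r\|$. Inequality \eqref{eq:polar} is unchanged. Thus for $r\ge3$,
\begin{align*}
f(z^r)-f(z^{r-1})\le{}&-\Big(\beta-\frac L2\Big)\|d^r\|^2+\kappa L\big(\|d^{r-1}\|+2\|d^{r-2}\|\big)\|d^r\|\\
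&+\Big(\frac14+\kappa\Big)\big(2L\|d^r\|\,\|d^{r-1}\|+\beta E^{r-1}-\beta E^r\big).
\end{align*}
Summing and using $2st\le s^2+t^2$, we get \eqref{eq:descent} with a different constant $C$, again independent of $R$. The proof of Theorem \ref{thm:main} then applies, with the bound $\|\nabla f(x^r)+A^T\mu^r\|\le(L+\beta\|B^TB\|)\|d^r\|$ in place of \eqref{eq:opt}.
\end{proof}

\section{Application: Distributed Nonconvex Optimization}
Return to \eqref{eq:consensus}, and let $B$ be the signless incidence matrix. Then $A^TA=L_-$ and $B^TB=L_+$ are the signed and signless Laplacians. Their sum is twice the degree matrix, and so dominates $I$. For this choice, Prox-GPDA takes the form of the EXTRA iteration \cite{shi}; see \cite[Section 7]{hong16}. Here $z^r=\bar x^r\mathbf 1$, where $\bar x^r$ is the mean of the entries of $x^r$. Theorem \ref{thm:main} and Corollary \ref{cor:linear} specialize as follows.

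\begin{corollary}
Suppose that each $f_i'$ is $L$-Lipschitz, that $\sum_if_i(y)$ is bounded below on $\R$, and that $\beta>(1+5\|L_+\|/\sigma)L$, where $\sigma$ is the smallest nonzero eigenvalue of $L_-$. Then the four claims of Theorem \ref{thm:main} hold for both Prox-PDA and Prox-GPDA on problem \eqref{eq:consensus}.
\end{corollary}

The lower bound assumed here is strictly weaker than the one in \cite{hong16}. For two agents with $f_1(y)=y^2$ and $f_2(y)=-y^2$, the sum vanishes. Yet for every $\delta$, the function $x_1^2-x_2^2+\frac\delta2(x_1-x_2)^2$ is unbounded below on the line $x_1-x_2=1$.

\section{Concluding Remarks}
Viewed on the feasible set, Prox-PDA is a descent method whose errors are controlled by its own steps. Inequality \eqref{eq:descent} makes this precise and yields every part of Hong's theorem. We have not treated the other variants in \cite{hong16}, such as increasing penalties and distributed matrix factorization. It would be interesting to know whether projection shortens those proofs as well.

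\end{document}
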